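\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}

\title{\bf Necessary and Sufficient Update Rates for Safe Event-Triggered Control of the Stefan PDE System with Disturbed Actuator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how often a zero-order-hold input must be updated to keep the Stefan system safe when its actuator, a chain of $n$ integrators, is disturbed. The model is one-dimensional and one-phase, with no heat loss. The liquid at the heater starts above the melting temperature, and the initial energy is below that of the setpoint. With exact measurement of the actuator state and no input limit, we construct an event-triggered controller that is Zeno-free, is safe, and regulates the interface without overshoot for every disturbance with a continuous integral, including white noise. For disturbances of bounded mean magnitude on unit time intervals, and nondecreasing $\nu_i$, we prove that $O(\nu_i)$ updates in the $i$th unit interval suffice if and only if $\sum_i\nu_i^{-(n+1/2)}<\infty$. Necessity holds for arbitrarily small bounded disturbances, even if they are known in advance. Hence no controller robustly retains both safety and a minimum dwell-time. The exponent $n+1/2$ becomes $n$ for white noise, and $n+1/2-1/p$ for the samples of a self-triggered controller under local $L^p$ bounds. For a first-order actuator and disturbances of bounded power, event-triggered control needs $t^{5/3}$ updates by time $t$, up to a logarithmic factor, while self-triggered control needs more than order $t^2$ samples.
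\end{abstract}

\section{Introduction}

A controller is safe if it keeps the state in a prescribed set at all times. For Ordinary Differential Equations (ODEs), this is commonly certified by a Control Barrier Function (CBF) \cite{ames}. The Stefan system describes melting by a Partial Differential Equation (PDE) on a moving domain, and here safety is what makes the model valid: the liquid must not cool below the melting temperature, and some solid must remain. Koga, Diagne and Krstic \cite{kdk} regulated the interface safely by backstepping. Koga and Krstic added actuator dynamics \cite{kk23}, and later higher-order interface dynamics and tracking \cite{kk25,kk26}. These designs act in continuous time. Under flux actuation, they secure the temperature constraint by keeping the heat flux nonnegative.

A digital controller holds its input between updates. Sampled-data and event-triggered designs for the Stefan system were given in \cite{kkk} and \cite{rd}. The closest work to ours is that of Koga, Demir and Krstic \cite{source}, who placed an integrator between the input and the flux and proved safety, exponential stability and a minimum dwell-time. Their actuator is undisturbed. They also observed that no necessary condition on the sampling was available once actuator dynamics are present.

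Arbitrarily small disturbances can destroy the dwell-time of common triggering rules \cite{bh}. For ODEs, event-triggered safety is usually obtained by working with a margin \cite{taylor,bahati}; see also the funnel design in \cite{sb}. A fixed margin is not available in the Stefan system. Liquid that stays above the melting temperature keeps melting the solid, and a safe solution never refreezes. The margin must therefore be integrable in time, and one has to ask how many updates a shrinking margin requires. One can also ask whether event-triggering reduces that number. In other settings its advantage over periodic control is a constant factor \cite{ab} or is absent \cite{ah}.

This paper answers both questions for the one-dimensional one-phase model without heat loss, with $n\ge1$ integrators and under Assumptions \ref{a:init} and \ref{a:set} below. The contributions are the following.
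\begin{itemize}
\item[(i)] We design a Zeno-free event-triggered controller that achieves safe, nonovershooting regulation for every disturbance with a continuous integral. It measures the actuator state exactly and has no input limit, but it needs no bound on the disturbance (Theorems \ref{t:zeno} and \ref{t:safe}).
\item[(ii)] We give a series test that is necessary and sufficient for a nondecreasing update budget, for H\"older classes of integrated disturbances and for white noise (Theorem \ref{t:main}). Necessity covers all piecewise constant inputs, including anticipating ones. Imposing a nonnegative flux loses at least one half in the exponent of the test.
\item[(iii)] We give the corresponding test for self-triggered controllers under local $L^p$ bounds. For $p<\infty$ they need polynomially more samples than the event-triggered controller needs transmissions (Theorem \ref{t:self}).
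\end{itemize}
The trigger combines level-crossing sampling \cite{ab} with a causal version of the adaptive dyadic partitions of Birman and Solomyak \cite{bs}. The proof of (iii) uses the time-integrated temperature of Duvaut \cite{duvaut}.

\section{Stefan Model and Constraints}

We use the model of \cite{source} in dimensionless form. In the notation of that paper, length is measured in units of the material length $L$, time in units of $L^2/\alpha$, and $u=\beta(T-T_{\rm m})/\alpha$, $q=\beta Lq_{\rm c}/(\alpha k)$. The liquid occupies $[0,s(t)]$, and
\begin{gather}
u_t=u_{xx},\qquad 0<x<s(t),\label{e:pde}\\
-u_x(0,t)=q(t),\qquad u(s(t),t)=0,\qquad \dot s(t)=-u_x(s(t),t),\label{e:bc}
\end{gather}
with $u(\cdot,0)=u_0$ and $s(0)=s_0$. We set $u=0$ for $x>s(t)$. The actuator is $q^{(n)}=U+\dot W$, which means
\begin{equation}\label{e:act}
q^{(n-1)}(t)=q^{(n-1)}(0)+\int_0^tU(\theta)\,d\theta+W(t).
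\end{equation}
Here $W$ is any continuous function with $W(0)=0$. An ordinary disturbance $d$ gives $W(t)=\int_0^td$, and white noise gives a Brownian path. The case in \cite{source} is $n=1$, $W\equiv0$. By \eqref{e:act}, a sensor that sees the actuator state and the input knows $W(t)$ at time $t$.

An \emph{input} is a piecewise constant function $U$ with finitely many jumps, called \emph{updates}, on each bounded interval. We call $[i,i+1)$ \emph{window} $i$, and write $N_i$ for the number of updates in it. An input is \emph{safe} if the classical solution exists and satisfies
\begin{equation}\label{e:safe}
u(x,t)\ge0,\qquad 0<s(t)<1
\end{equation}
for all $t\ge0$. Safety on a finite interval is defined in the same way.

\begin{assum}\label{a:init}
$s_0>0$, $u_0\in C^1([0,s_0])$, $u_0\ge0$, $u_0(s_0)=0$ and $u_0(0)>0$.
\end{assum}

\begin{assum}\label{a:set}
The setpoint satisfies $s_0+\int_0^{s_0}u_0\,dx<s_{\rm r}<1$.
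\end{assum}

These are assumptions of \cite{source} with two inequalities made strict. The initial actuator state is arbitrary. The letters $c,C$ denote positive constants that depend only on $n$, $s_{\rm r}$ and the initial data, unless stated otherwise.

\begin{lemma}\label{l:exist}
Let Assumption \ref{a:init} hold and let $q$ be continuous. Disregarding the bound $s<1$, problem \eqref{e:pde}--\eqref{e:bc} has a unique classical solution on a maximal interval $[0,t^*)$. If $t^*<\infty$, then $\liminf_{t\to t^*}s=0$ or $\dot s$ is unbounded. If $u(0,t)\ge0$ on $[0,t_1]$ with $t_1<t^*$, then on this interval
\[
u\ge0,\qquad 0\le\dot s\le M:=\max\big\{\|u_0'\|_\infty,\ \max_{[0,t_1]}|q|\big\}.
\]
\end{lemma}

Existence, uniqueness and continuation for a flux of either sign are classical \cite{sherman,fp}. The last statement follows from the maximum principle, applied first to $u$ and then to $M(s(t)-x)-u$. In particular, $s$ is nondecreasing along every safe solution.

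For a smooth function $\psi(x,t)$, integration by parts gives
\begin{equation}\label{e:green}
\frac{d}{dt}\int_0^{s}u\psi\,dx=q\,\psi(0,t)+u(0,t)\psi_x(0,t)-\dot s\,\psi(s,t)+\int_0^su(\psi_t+\psi_{xx})\,dx.
\end{equation}
With $\psi=1$, we see that the energy deficit $\sigma=s_{\rm r}-s-\int_0^su\,dx$ of \cite{kk23,source} obeys $\dot\sigma=-q$. Assumption \ref{a:set} gives $\sigma(0)>0$.

We compare $u$ with two linear problems. For $R\in\{s_0,s_{\rm r}\}$, let $Z_R$ solve the heat equation on $(0,R)$ with flux $q$ at $0$, value $0$ at $R$, and initial value $u_0$. Then $Z_R=Z_R^0+G_R*q$, where $Z_R^0$ is the solution for $q=0$, the convolution is in time, and
\[
G_R(x,t)=\frac2R\sum_{k\ge0}e^{-(2k+1)^2\lambda_Rt}\cos\frac{(2k+1)\pi x}{2R},\qquad \lambda_R=\frac{\pi^2}{4R^2}.
\]
Comparing the sums with integrals yields
\begin{equation}\label{e:kernel}
\begin{gathered}
G_R(0,t)\ge c(1+t^{-1/2})e^{-\lambda_Rt},\\
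|G_R(x,t)|\le C(1+t^{-1/2})e^{-\lambda_Rt},\qquad
|\partial_tG_R(x,t)|\le C(1+t^{-3/2})e^{-\lambda_Rt}.
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{e:free}
Z_R^0(x,t)\le Ce^{-\lambda_Rt},\qquad Z_R^0(0,t)\ge ce^{-\lambda_Rt}.
\end{equation}
The first bound holds because $u_0\le C\cos(\pi x/(2R))$. The second holds because $e^{\lambda_Rt}Z_R^0(0,t)$ is continuous and positive on $[0,\infty)$ and tends to the first Fourier coefficient of $u_0$, which is positive.

\section{Event-Triggered Control Design}

The control law has two parts. A nominal input delivers the missing energy slowly, and so creates a temperature margin. Short corrections remove the effect of the disturbance, and the trigger decides how fast each correction must be.

A number is called dyadic if it is one of $1,\frac12,\frac14,\dots$. The design parameters for window $i\ge0$ are a dyadic step $\tau_i$ and a threshold $\delta_i>0$. We require the numbers
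\begin{equation}\label{e:rho}
\rho_i=\delta_i\tau_i^{\,n-1/2}
\end{equation}
to be summable. Up to a constant, $\rho_i$ will bound the temperature error caused by the disturbance in window $i$.

\subsection{Nominal Input}

Let $B$ be the convolution of $n+1$ copies of $\mathbf 1_{[0,1]}$. This B-spline is nonnegative, has integral one, is supported in $[0,n+1]$ and is of class $C^{n-1}$. Its $n$th derivative is constant on each window. Define
\begin{equation}\label{e:nominal}
a_i=\frac{\sigma(0)\rho_{i+1}}{\sum_{j\ge1}\rho_j},\qquad
q_{\rm b}(t)=\sum_{i\ge0}a_iB(t-i),\qquad U_{\rm b}=q_{\rm b}^{(n)}.
\end{equation}
Since $\sum_ia_i=\sigma(0)$, the energy error is
\begin{equation}\label{e:E}
E(t):=\int_0^t(q-q_{\rm b})\,d\theta=\int_t^\infty q_{\rm b}\,d\theta-\sigma(t).
\end{equation}
The vector $\xi=(E,\dot E,\dots,E^{(n)})$ satisfies
\begin{equation}\label{e:xi}
d\xi=A\xi\,dt+b\big((U-U_{\rm b})\,dt+dW\big),\qquad \xi(0)=(0,q(0),\dots,q^{(n-1)}(0)),
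\end{equation}
where $A(z_0,\dots,z_n)=(z_1,\dots,z_n,0)$ and $b=(0,\dots,0,1)$. As in \eqref{e:act}, this is an integral equation for each path $W$.

\subsection{Triggering Condition}

Divide window $i$ into half-open intervals of length $\tau_i$, called \emph{cells}, and open each at its left endpoint. A cell $Q$ has a length $h_Q$, an opening time $t_Q^{\rm o}$ and a right endpoint $t_Q^{\rm e}$. It is closed at
\begin{equation}\label{e:trigger}
t_Q^{\rm c}=\min\Big\{t_Q^{\rm e},\ \inf\big\{t>t_Q^{\rm o}:\ |W(t)-W(t_Q^{\rm o})|\ge\delta_i\big\}\Big\}.
\end{equation}
If $t_Q^{\rm c}<t_Q^{\rm e}$, we say that $Q$ \emph{fires}. Each half of $Q$ that ends after $t_Q^{\rm c}$ then becomes a new cell. It is opened at the later of $t_Q^{\rm c}$ and its own left endpoint, and the same rule is applied to it. The cell $Q$ is responsible for the disturbance on $J_Q=[t_Q^{\rm o},t_Q^{\rm c})$. Thus a burst of the disturbance is handed to shorter and shorter cells.

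\subsection{Control Law}

For $h>0$, put $|z|_h=\max_{0\le k\le n}h^{k-1}|z_k|$. For each $\bar z\in\mathbb R^{n+1}$ there is a deadbeat input $v=\mathcal K_h[\bar z]$, linear in $\bar z$, that steers $\dot z=Az+bv$ from $z(0)=\bar z$ to $z(h)=0$. It is constant on each of $n+1$ equal parts of $[0,h)$, is zero elsewhere, and satisfies
\begin{equation}\label{e:deadbeat}
|z(t)|_h+h^n|v(t)|\le C|\bar z|_h.
\end{equation}
For $h=1$ this holds because a sampled chain of integrators is controllable. The general case follows from the scaling $z_k(t)\mapsto h^{k-1}z_k(ht)$.

To each cell we attach a state $z_Q$, with $z_Q(0)=0$, and a correction $U_Q$:
\begin{equation}\label{e:zQ}
dz_Q=Az_Q\,dt+b\big(U_Q\,dt+\mathbf 1_{J_Q}\,dW\big),\qquad
U_Q(t)=\mathcal K_{h_Q}[z_Q(t_Q^{\rm e})](t-t_Q^{\rm e}).
\end{equation}
The initial error is removed by $U_*=\mathcal K_{h_*}[\xi(0)]$, where $h_*$ is a dyadic number to be chosen. Let $z_*$ be the corresponding deadbeat trajectory. The control law is
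\begin{equation}\label{e:law}
U=U_{\rm b}+U_*+\sum_QU_Q.
\end{equation}
It is causal, and the sensor sends one message per cell, at time $t_Q^{\rm e}$. The flux is allowed to become negative.

\section{Closed-Loop Analysis and Main Results}

We first analyze \eqref{e:law}, and then prove lower bounds that apply to every controller.

\subsection{Avoidance of Zeno Behavior}

Let $V_i(\delta)$ be the largest number of nonoverlapping intervals in $[i,i+1]$ across each of which $W$ changes by at least $\delta$. It is finite because $W$ is uniformly continuous on $[i,i+1]$.

\begin{theorem}\label{t:zeno}
For every continuous $W$, the rule \eqref{e:trigger} creates at most $P_i=1/\tau_i+2V_i(\delta_i)$ cells in window $i$, and their intervals $J_Q$ partition the window. With $P_{-1}=0$, the law \eqref{e:law} satisfies
\begin{equation}\label{e:count}
N_i\le(n+2)(P_{i-1}+P_i+2).
\end{equation}
\end{theorem}

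\begin{proof}
The descendants of $Q$ are responsible only for times in $[t_Q^{\rm c},t_Q^{\rm e})$, and cells that are not nested are disjoint. Hence the intervals $J_Q$ are disjoint. If $Q$ fires, $W$ changes by $\delta_i$ across $J_Q$. So at most $V_i(\delta_i)$ cells fire, and each creates at most two cells. By induction from the shortest cells, $Q$ and its descendants are together responsible for exactly $[t_Q^{\rm o},t_Q^{\rm e})$. This proves the partition property.

The input $U_{\rm b}$ jumps only at integers. Each of $U_*$ and $U_Q$ has at most $n+2$ jumps, and for a cell of window $i$ these lie in $(i,i+2]$. This gives \eqref{e:count}.
\end{proof}

\subsection{Safety and Convergence Analysis}

A rapid flux error that carries little net energy has a small effect on the temperature. The next lemma quantifies this, and is the source of the half in our exponents.

\begin{lemma}\label{l:half}
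Let $0<h\le1$. Suppose that $F$ is Lipschitz on $\mathbb R$, vanishes outside $[i,i+2]$, and satisfies $|F|\le\gamma h$ and $|\dot F|\le\gamma$. Then
\[
|(G_R*\dot F)(x,t)|\le C\gamma\sqrt h\,e^{-\lambda_R(t-i)}\mathbf 1_{t\ge i}.
\]
\end{lemma}

\begin{proof}
Integration by parts gives
\[
(G_R*\dot F)(x,t)=\int_0^hG_R(x,\theta)\dot F(t-\theta)\,d\theta+G_R(x,h)F(t-h)+\int_h^\infty\partial_\theta G_R(x,\theta)F(t-\theta)\,d\theta.
\]
By \eqref{e:kernel}, each term is at most $C\gamma\sqrt h$ in absolute value. All terms vanish for $t\le i$. For $t>i+3$ the first two vanish, and the third is at most $C\gamma he^{-\lambda_R(t-i)}$.
\end{proof}

\begin{theorem}\label{t:safe}
Let Assumptions \ref{a:init} and \ref{a:set} hold. There are $\varepsilon_0>0$ and a dyadic $h_*$, depending only on $n$, $s_{\rm r}$ and the initial data, with the following property. If $\sum_{i\ge0}\rho_i\le\varepsilon_0$, then for every continuous $W$ the law \eqref{e:law} is safe and $s(t)\le s_{\rm r}$ for all $t$. Moreover, with $\mu=\pi^2/(4s_{\rm r}^2)$,
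\begin{equation}\label{e:conv}
\Phi(t):=\sup_xu(x,t)+s_{\rm r}-s(t)\le C\Big(e^{-\mu t}+\sum_{i\ge0}a_ie^{-\mu(t-i)_+}\Big).
\end{equation}
The right-hand side does not depend on $W$ and tends to zero.
\end{theorem}

\begin{proof}
\emph{Step 1: the error of one window.} By \eqref{e:xi}, \eqref{e:zQ} and the partition property, $\xi=z_*+\sum_Qz_Q$. Let $Q$ be a cell of window $i$ with length $h$. On $Q$, the last component of $z_Q$ is at most $\delta_i$ in absolute value, by \eqref{e:trigger}. The other components are its iterated integrals, so $|z_Q|_h\le\delta_ih^{n-1}$ on $Q$. By \eqref{e:deadbeat},
\begin{equation}\label{e:cellbound}
|z_Q(t)|_h\le C\delta_ih^{n-1},\qquad |U_Q(t)|\le C\delta_i/h
\end{equation}
for all $t$, and both functions vanish outside $Q\cup(Q+h)$.

Add the first components of $z_Q$ over all cells of window $i$ that have length $h$. At most two of them are nonzero at any time. Lemma \ref{l:half} therefore applies to the sum, with $\gamma=C\delta_ih^{n-1}$. Now add over $h=\tau_i,\tau_i/2,\dots$ and call the result $E_i$. Since $\sum_h\delta_ih^{n-1/2}\le C\rho_i$, however many cells have fired,
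\begin{equation}\label{e:Ei}
|G_R*\dot E_i|\le C\rho_ie^{-\lambda_R(t-i)}\mathbf 1_{t\ge i},\qquad |E_i|\le C\rho_i\mathbf 1_{[i,i+2]}.
\end{equation}
The first component of $\xi(0)$ is zero, so $|\xi(0)|_h\le C$ for all $h\le1$. Hence the first component $E_*$ of $z_*$ satisfies
\begin{equation}\label{e:Estar}
|G_R*\dot E_*|\le C\sqrt{h_*}\,e^{-\lambda_Rt},\qquad |E_*|\le C\mathbf 1_{[0,1]}.
\end{equation}
We have $E=E_*+\sum_iE_i$ and $q=q_{\rm b}+\dot E$.

\emph{Step 2: positivity of the linear problem.} Take $R=s_0$ and write $\lambda=\lambda_{s_0}$. By \eqref{e:kernel}, $(G_{s_0}*B)(0,t)$ is nonnegative, and it is at least $ce^{-\lambda t}$ for $t\ge1$. For $i\ge1$, pair $\dot E_i$ with the term $a_{i-1}B(t-i+1)$ of $q_{\rm b}$. Then \eqref{e:free}, \eqref{e:Ei} and \eqref{e:Estar} give
\[
Z_{s_0}(0,t)\ge\big(c-C\rho_0-C\sqrt{h_*}\big)e^{-\lambda t}+\sum_{1\le i\le t}(ca_{i-1}-C\rho_i)e^{-\lambda(t-i)}.
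\]
By \eqref{e:nominal}, $\rho_i\le\varepsilon_0a_{i-1}/\sigma(0)$ for $i\ge1$. Fix $\varepsilon_0$ and $h_*$ so small that all the coefficients are positive. Then $Z_{s_0}(0,t)>0$ for all $t\ge0$.

\emph{Step 3: safety.} Suppose that $u(0,\cdot)$ has a first zero $t_1<t^*$. On $[0,t_1]$, Lemma \ref{l:exist} gives $u\ge0$ and $s\ge s_0$. On $(0,s_0)$ the difference $u-Z_{s_0}$ solves the heat equation with zero initial value, zero flux at $0$ and nonnegative values at $s_0$. Thus $u(0,t_1)\ge Z_{s_0}(0,t_1)>0$, a contradiction. Lemma \ref{l:exist} now gives $u\ge0$, $\dot s\ge0$ and $t^*=\infty$.

By \eqref{e:E}, \eqref{e:Ei} and \eqref{e:Estar}, $|\sigma(t)|$ is bounded by the right-hand side of \eqref{e:conv}, which tends to zero by dominated convergence. Since $s$ is nondecreasing and $s\le s_{\rm r}-\sigma$, we obtain $s\le s_{\rm r}<1$.

\emph{Step 4: convergence.} The first-zero argument of Step 3 also shows that $Z_{s_{\rm r}}\ge0$. The maximum principle on $0<x<s(t)$ then gives $u\le Z_{s_{\rm r}}$. By \eqref{e:kernel}, $|G_{s_{\rm r}}*B|\le Ce^{-\mu t}$. Together with \eqref{e:free}, \eqref{e:Ei} and \eqref{e:Estar} for $R=s_{\rm r}$, this yields
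\[
u(x,t)\le C\Big(e^{-\mu t}+\sum_{i\le t}a_ie^{-\mu(t-i)}\Big).
\]
Finally, $s_{\rm r}-s=\sigma+\int_0^su\,dx$, and \eqref{e:conv} follows.
\end{proof}

If $W\equiv0$, every $U_Q$ vanishes, and after the start-up the input changes only at integers. Geometrically decreasing $\rho_i$ then give exponential convergence with a minimum dwell-time. Because $W$ is arbitrary, the controller also tolerates unknown actuator dynamics.

\begin{corollary}\label{c:unknown}
In Theorem \ref{t:safe}, take $\delta_i=\kappa\tau_i$ with a constant $\kappa>0$. Let the actuator be $q^{(n)}=U+f(t,y)$, where $y=(q,\dots,q^{(n-1)})$. Assume that $f$ is measurable in $t$, locally Lipschitz in $y$ uniformly in $t$, and $|f|\le D(1+|y|)^K$, with $f$, $D$ and $K$ unknown to the controller. Then the closed-loop solution is global, the conclusions of Theorem \ref{t:safe} hold, $U$ and $\dot W=f$ are bounded, and $y(t)\to0$.
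\end{corollary}

\begin{proof}
Say that a cell of length $2^{-j}\tau_i$ in window $i$ has depth $j$. As long as no cell of depth $j$ has fired, all depths are at most $j$. The updates then lie on a fixed locally finite grid, and the actuator equation can be solved step by step. By \eqref{e:cellbound}, $|y|\le C_1(1+j)$, with $C_1$ independent of $j$ and $t$. A first firing at depth $j$ would require
\[
\kappa\tau_i\le2^{-j}\tau_iD\big(1+C_1(1+j)\big)^K,
\]
which is false for large $j$. So the depths, $y$ and $f$ are bounded, the solution is global, and Theorem \ref{t:safe} applies. The remaining claims follow from \eqref{e:cellbound}, since $\delta_i\to0$ and $a_i\to0$.
\end{proof}

\subsection{Necessary and Sufficient Update Rates}

The lower bounds start from the fact that any excess temperature melts a proportional amount of solid. Put $\Delta_i=s(i+2)-s(i)$. Along a safe solution, telescoping gives
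\begin{equation}\label{e:telescope}
\Delta_i\ge0,\qquad\sum_i\Delta_i\le2.
\end{equation}

\begin{lemma}\label{l:melt}
If the solution is safe on $[0,i+2]$, then $\int_i^{i+1}u(y,t)\,dt\le C\Delta_i$ for all $y\in[0,s_0)$.
\end{lemma}

\begin{proof}
Set $\theta=i+2-t$ and
\[
\psi(x,t)=\operatorname{erfc}\frac{1-x}{2\sqrt\theta}-\operatorname{erfc}\frac{1+x}{2\sqrt\theta}.
\]
On $0\le x\le1$ we have $\psi_t+\psi_{xx}=0$, $\psi(0,t)=0$, $0\le\psi\le1$ and $\psi_x>0$. For $1\le\theta\le2$ we have $\psi_x\ge c$, and hence $\psi\ge cx$. Since $s(i+2)<1$, $\psi$ tends to zero uniformly on $[0,s(i+2)]$ as $\theta\to0$. Integrating \eqref{e:green} over $[i,i+2]$ therefore gives
\[
c\int_0^{s(i)}xu(x,i)\,dx+c\int_i^{i+1}u(0,t)\,dt\le\int_i^{i+2}\dot s\,\psi(s,t)\,dt\le\Delta_i.
\]
For $0<y<s_0$, one integration by parts gives
\[
\frac d{dt}\int_0^su\min\{x,y\}\,dx=u(0,t)-u(y,t)-y\dot s.
\]
Thus $\int_i^{i+1}u(y,t)\,dt\le\int_i^{i+1}u(0,t)\,dt+\int_0^{s(i)}xu(x,i)\,dx\le C\Delta_i$.
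\end{proof}

Next we show that a disturbance which oscillates while the input is held forces the interface to advance. Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\int\varphi(\theta)\cos(2\pi\theta)\,d\theta\ne0$. For $I=[t_I,t_I+\ell)$, put
\[
\varphi_I(t)=\varphi\big((t-t_I)/\ell\big),\qquad X_I=\int\varphi_I\,dW:=-\int\dot\varphi_IW\,dt.
\]

\begin{lemma}\label{l:hold}
Divide window $i$ into $m$ equal intervals, and let $\mathcal F$ be the set of those that contain no update. If the solution is safe on $[0,i+2]$, then
\begin{equation}\label{e:hold}
\Delta_i\ge c\,m^{-n-1/2}\sum_{I\in\mathcal F}|X_I|.
\end{equation}
If $q\ge0$ on the window, then also $\int_i^{i+1}q\,dt\ge c\,m^{-n}\sum_{I\in\mathcal F}|X_I|$.
\end{lemma}

\begin{proof}
Let $\ell=1/m$ and $I\in\mathcal F$. Since $U$ is constant on $I$ and $\int\varphi_I=0$, equation \eqref{e:act} gives
\[
X_I=(-1)^n\int q\,\varphi_I^{(n)}\,dt.
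\]
This proves the last claim. For \eqref{e:hold}, fix a smooth function $\eta$ on $[0,\infty)$ that equals $1$ near $0$ and has compact support in $[0,s_0)$. Use $\psi(x,t)=\varphi_I^{(n)}(t)\,\eta(x/\sqrt\ell)$ in \eqref{e:green} and integrate over $I$. We have $\psi_x(0,t)=\psi(s,t)=0$ and $|\psi_t+\psi_{xx}|\le C\ell^{-n-1}$. Since $u\ge0$,
\[
|X_I|\le C\ell^{-n-1}\int_0^{s_0\sqrt\ell}\!\int_Iu\,dt\,dx.
\]
Summing over $I$ and applying Lemma \ref{l:melt} gives $\sum_{I\in\mathcal F}|X_I|\le C\ell^{-n-1/2}\Delta_i$.
\end{proof}

For $0<H\le1$, let $\mathcal W_H$ be the class of continuous $W$ for which $\sup_{i,\delta}\delta^{1/H}V_i(\delta)<\infty$. It contains every $W$ that satisfies, for some $D$,
\begin{equation}\label{e:holder}
|W(t)-W(t')|\le D|t-t'|^H\qquad\text{for all }t,t'\ge0.
\end{equation}
For $H=1$, condition \eqref{e:holder} means $|d|\le D$. The class $\mathcal W_1$ also contains the integrals of unbounded disturbances with $\sup_i\int_i^{i+1}|d|\,dt<\infty$. A \emph{budget} is a nondecreasing sequence $\nu_i\ge1$. The following is the main result.

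\begin{theorem}\label{t:main}
Let Assumptions \ref{a:init} and \ref{a:set} hold, let $(\nu_i)$ be a budget, let $0<H\le1$, and put
\[
r=n-\tfrac12+H.
\]
\begin{itemize}
\item[(a)] If $\sum_i\nu_i^{-r}<\infty$, the parameters of \eqref{e:law} can be chosen so that Theorem \ref{t:safe} applies and, for every $W\in\mathcal W_H$, the numbers of updates and of messages in window $i$ are $o(\nu_i)$.
\item[(b)] If $\sum_i\nu_i^{-r}=\infty$, then for every $D>0$ there is a $W$ satisfying \eqref{e:holder} for which no input with $N_i=O(\nu_i)$ is safe.
\item[(c)] Let $W$ be a Brownian motion of any positive intensity. If $\sum_i\nu_i^{-n}<\infty$, the controller from (a) with $H=\frac12$ has $N_i=o(\nu_i)$ almost surely. Otherwise, almost surely, no input with $N_i=O(\nu_i)$ is safe.
\item[(d)] If $q\ge0$ is required in addition to safety, then (b) holds with $r-\frac12$ in place of $r$.
\end{itemize}
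\end{theorem}

\begin{proof}
We use the Abel--Dini theorems. A convergent positive series stays convergent when its terms are multiplied by a suitable sequence tending to infinity. A divergent one stays divergent for a suitable sequence tending to zero.

(a) Choose dyadic $\tau_i$ with $1/\tau_i=o(\nu_i)$ and $\sum_i\tau_i^r<\infty$. Set
\begin{equation}\label{e:tuning}
\delta_i=\kappa\tau_i^H,\qquad\text{so that}\qquad\rho_i=\kappa\tau_i^r,
\end{equation}
and take $\kappa$ so small that $\sum_i\rho_i\le\varepsilon_0$. For $W\in\mathcal W_H$ we have $V_i(\delta_i)=O(1/\tau_i)$, so $P_i=o(\nu_i)$. The claim follows from Theorem \ref{t:zeno} and $\nu_{i-1}\le\nu_i$.

(b) For positive integers $m_i$, define
\begin{equation}\label{e:chirp}
W(t)=\frac D{4\pi}\,m_i^{-H}\sin(2\pi m_it),\qquad i\le t\le i+1.
\end{equation}
Its H\"older constant on each window is at most $D/2$, and it vanishes at the integers. So \eqref{e:holder} holds. Divide window $i$ into $m_i$ equal intervals. Each has $|X_I|=cDm_i^{-H}$. By Lemma \ref{l:hold}, every input that is safe on $[0,i+2]$ satisfies
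\begin{equation}\label{e:ratchet}
N_i\le m_i/2\quad\Longrightarrow\quad\Delta_i\ge cD\,m_i^{-r}.
\end{equation}
Choose $m_i$ with $m_i/\nu_i\to\infty$ and $\sum_im_i^{-r}=\infty$. If a safe input had $N_i=O(\nu_i)$, then \eqref{e:ratchet} would apply for all large $i$, contradicting \eqref{e:telescope}.

(c) The intensity affects only constants, so take it to be one. Starting at time $i$, record the successive times at which $W$ has moved by $\delta/2$ since the previous record. If $|W(t')-W(t)|\ge\delta$ with $i\le t<t'$, then $(t,t']$ contains a record. The gaps between records are independent copies of $\delta^2\zeta/4$, where $\zeta$ is the exit time of Brownian motion from $(-1,1)$. The exponential Markov inequality gives
\[
\mathbb P\big(V_i(\delta)\ge k\big)\le e^{4/\delta^2}\big(\mathbb Ee^{-\zeta}\big)^k.
\]
Since $\mathbb Ee^{-\zeta}<1$, this is at most $e^{-1/\delta^2}$ when $k\ge C/\delta^2$. For the design \eqref{e:tuning} with $H=\frac12$, we have $\delta_i^2=\kappa^2\tau_i$ and $\sum_i\tau_i^n<\infty$, so $\sum_ie^{-1/\delta_i^2}<\infty$. By the Borel--Cantelli lemma, $V_i(\delta_i)=O(1/\tau_i)$ almost surely. The first claim follows as in (a).

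For the second, choose $m_i$ as in (b) with $r=n$. The variables $X_I$ are independent centered Gaussians, with variance $\|\varphi\|_2^2/m_i$ in window $i$. Choose $c_1>0$ so that $|X_I|<c_1m_i^{-1/2}$ has probability $1/8$. Let $\Omega_i$ be the event that this inequality holds for fewer than $m_i/4$ intervals of window $i$. The events $\Omega_i$ are independent, and $\mathbb P(\Omega_i)\ge1/2$ by Markov's inequality. The three-series theorem gives $\sum_im_i^{-n}\mathbf 1_{\Omega_i}=\infty$ almost surely. Fix a path with this property, and suppose that a safe input has $N_i=O(\nu_i)$. For large $i$ we have $N_i\le m_i/2$. On $\Omega_i$, at least $m_i/4$ intervals then contain no update and have $|X_I|\ge c_1m_i^{-1/2}$. Lemma \ref{l:hold} gives $\Delta_i\ge cm_i^{-n}\mathbf 1_{\Omega_i}$, which contradicts \eqref{e:telescope}.

(d) A safe solution satisfies $u(0,t)\ge Z_{s_0}(0,t)\ge(G_{s_0}*q)(0,t)$. If $q\ge0$, integration in time, Lemma \ref{l:melt} and \eqref{e:telescope} give $\int_0^\infty q\,dt<\infty$. By the last claim of Lemma \ref{l:hold}, \eqref{e:ratchet} holds with $\int_i^{i+1}q\,dt$ in place of $\Delta_i$ and $r-\frac12$ in place of $r$. The proof of (b) applies.
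\end{proof}

Taking $\nu_i=1$ and $H=1$ in (b) gives a single, arbitrarily small disturbance under which every input with a minimum dwell-time is unsafe. So neither the controller of \cite{source} nor any modification of it can keep both properties under all small actuator disturbances. The same estimates determine the total number of updates, the speed of convergence, and the safe lifetime at a fixed dwell-time.

\begin{corollary}\label{c:rates}
Let Assumptions \ref{a:init} and \ref{a:set} hold, let $H$ and $r$ be as in Theorem \ref{t:main}, and let $D>0$.
\begin{itemize}
\item[(i)] For every $\gamma>1/r$, safe regulation on $\mathcal W_H$ is possible with $O(t^{1+1/r}\log^\gamma t)$ updates up to time $t$. For some $W$ satisfying \eqref{e:holder}, no input with $O(t^{1+1/r})$ updates is safe.
\item[(ii)] Let $\nu_i=(1+i)^\gamma$ with $\gamma r>1$ and $\omega(t)=t^{1-\gamma r}$, or let $\nu_i=e^{\gamma i}$ with $0<\gamma r<\mu$ and $\omega(t)=e^{-\gamma rt}$. Then \eqref{e:law} can be tuned so that $\Phi=O(\omega)$ and $N_i=O(\nu_i)$ on $\mathcal W_H$. Conversely, for each $K\ge1$ there is a $W$ satisfying \eqref{e:holder} for which every safe input with $N_i\le K\nu_i$ and $s\le s_{\rm r}$ has $\liminf_{t\to\infty}(s_{\rm r}-s(t))/\omega(t)>0$.
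\item[(iii)] For sufficiently small $\tau$, depending on $D$ and the data, the longest time for which a controller with dwell-time $\tau$ can guarantee safety against all $|d|\le D$ lies between $c/(D\tau^{n+1/2})$ and $C/(D\tau^{n+1/2})$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) The first claim is Theorem \ref{t:main}(a) with $\nu_i=(i+3)^{1/r}\log^\gamma(i+3)$. For the second, use \eqref{e:chirp} with $m_i=\lceil((i+3)\log(i+3))^{1/r}\rceil$. For $2^k\le i<2^{k+1}$, the numbers $m_i$ are comparable to $(k2^k)^{1/r}$. With $O(t^{1+1/r})$ updates, only $O(2^kk^{-1/r})$ of these windows have $N_i>m_i/2$. For large $k$ the others contribute at least a constant times $1/k$ to $\sum_i\Delta_i$, by \eqref{e:ratchet}. This contradicts \eqref{e:telescope}.

(ii) Use \eqref{e:tuning} with $\tau_i$ the largest dyadic number not exceeding $1/\nu_i$. Then $a_i=O(\nu_i^{-r})$, and \eqref{e:conv} and \eqref{e:count} give the first claim. For the second, take $m_i=\lceil2K\nu_i\rceil$ in \eqref{e:chirp}. By \eqref{e:ratchet},
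\[
2\big(s_{\rm r}-s(t)\big)\ge\sum_{i\ge t}\Delta_i\ge cD\sum_{i\ge t}m_i^{-r}.
\]

(iii) Take $H=1$ and $m_i=\lceil4/\tau\rceil$ in \eqref{e:chirp}. If an input with dwell-time $\tau$ is safe on $[0,k]$, then \eqref{e:ratchet} applies for $i\le k-2$, so $(k-1)cD\tau^{n+1/2}\le2$. For the lower bound, let $\bar\tau\in[(n+1)\tau,2(n+1)\tau)$ be dyadic. For small $\tau$ we have $\bar\tau\le h_*$. Put $\tau_i=\bar\tau$ and $\delta_i=2D\bar\tau$ for $i<k:=\lfloor\varepsilon_0/(4D\bar\tau^{n+1/2})\rfloor$, and choose the later parameters so that $\sum_i\rho_i\le\varepsilon_0$. No cell fires before time $k$, so all updates until then occur at multiples of $\bar\tau/(n+1)\ge\tau$. Theorem \ref{t:safe} gives safety.
\end{proof}

\subsection{Comparison with Self-Triggered Control}

A \emph{self-triggered} controller samples the plant at times $0=t_0<t_1<\cdots$, with $t_j\to\infty$. At $t_j$ it chooses $t_{j+1}$ and the input value on $[t_j,t_{j+1})$ as deterministic functions of the past. It learns nothing more until $t_{j+1}$. Periodic and other fixed schedules are special cases. Let $S_i$ be the number of samples in window $i$. For $1\le p\le\infty$ and $D>0$, let $\mathcal D_p$ be the class of $W=\int d$ with $\|d\|_{L^p(i,i+1)}\le D$ for all $i$.

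\begin{theorem}\label{t:self}
Let Assumptions \ref{a:init} and \ref{a:set} hold, let $(\nu_i)$ be a budget, and put $r_p=n+\frac12-\frac1p$. A self-triggered controller that is safe and has $S_i=O(\nu_i)$ for every $W\in\mathcal D_p$ exists if and only if $\sum_i\nu_i^{-r_p}<\infty$. Moreover, any self-triggered controller that is safe on $\mathcal D_p$ satisfies, along the undisturbed solution,
\begin{equation}\label{e:selftotal}
t^{-1-1/r_p}\sum_{i<t}S_i\to\infty.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $\tau_i$ be the largest dyadic number not exceeding $\varepsilon/\nu_i$, and let $\delta_i=2D\tau_i^{1-1/p}$. Then $\rho_i=2D\tau_i^{r_p}$, and Theorem \ref{t:safe} applies for small $\varepsilon$. By H\"older's inequality no cell fires. The cell endpoints and the possible update times thus form a fixed schedule with $O(\nu_i)$ points in window $i$. By variation of constants in \eqref{e:xi}, $z_Q(t_Q^{\rm e})$ is determined by the applied input and the values of $\xi$ at the two ends of $Q$. By \eqref{e:E}, these values follow from samples of $\sigma$ and of the actuator state.

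\emph{Necessity.} Let $(u,s,q)$ be the closed-loop solution for $W\equiv0$. Divide window $i$ into $m=2S_i+1$ intervals of length $\ell=1/m$. More than half of them contain no sample. Let $I=[t_I,t_I+\ell)$ be one of these, and let $(\tilde u,\tilde s,\tilde q)$ be the closed-loop solution for $d=-D\ell^{-1/p}\mathbf 1_I$. Both solutions are safe. They agree until $t_I$ and receive the same input until $t_I+\ell$. For $t_I\le t\le t_I+\ell$, put
\[
v(x,t)=\int_{t_I}^t(u-\tilde u)(x,\theta)\,d\theta,\qquad
g(t)=\int_{t_I}^t(q-\tilde q)\,d\theta=\frac{D(t-t_I)^{n+1}}{\ell^{1/p}(n+1)!}.
\]
Integrating \eqref{e:pde}--\eqref{e:bc} against $\psi\in H^1(0,1)$ and in time, and subtracting the two identities, we get
\begin{equation}\label{e:duvaut}
\int_0^1(v_t\psi+v_x\psi_x)\,dx=g(t)\psi(0)+\int_0^1\big(\mathbf 1_{x<\tilde s(t)}-\mathbf 1_{x<s(t)}\big)\psi\,dx.
\end{equation}
If $v(x,t)<0$, then $\tilde u(x,\theta)>0$ for some $\theta\le t$, and so $x<\tilde s(t)$. The right-hand side of \eqref{e:duvaut} is therefore nonnegative for $\psi=v_-:=\max\{-v,0\}$. The left-hand side then equals $-\frac12\frac d{dt}\|v_-\|_2^2-\|\partial_xv_-\|_2^2$. Since $v(\cdot,t_I)=0$, it follows that $v\ge0$.

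On $(0,s_0)$, the function $v$ solves the heat equation with flux $g$, zero initial value and $v(s_0,t)\ge0$. Using $\tilde u\ge0$, the maximum principle and \eqref{e:kernel}, we obtain
\[
\int_Iu(0,t)\,dt\ge v(0,t_I+\ell)\ge\int_0^\ell G_{s_0}(0,\theta)\,g(t_I+\ell-\theta)\,d\theta\ge cD\,\ell^{\,r_p+1}.
\]
The left-hand side involves only the undisturbed solution, so we may sum over all such $I$. Lemma \ref{l:melt} gives $\Delta_i\ge cD(2S_i+1)^{-r_p}$. By \eqref{e:telescope}, $\sum_i(2S_i+1)^{-r_p}<\infty$, which proves necessity. Finally, Jensen's inequality gives
\[
k\Big(\frac1k\sum_{k\le i<2k}(2S_i+1)\Big)^{-r_p}\le\sum_{k\le i<2k}(2S_i+1)^{-r_p}\to0,
\]
and \eqref{e:selftotal} follows.
\end{proof}

Every class $\mathcal D_p$ lies in $\mathcal W_1$. Hence the event-triggered law attains the exponent $n+\frac12$ without knowing $p$ or $D$. For the first-order actuator of \cite{source}, it needs $O(t^{5/3}\log t)$ messages and updates up to time $t$. A self-triggered controller needs more than order $t^2$ samples for $p=2$, and more than order $t^3$ for $p=1$, even if no disturbance occurs.

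\section{Conclusion}

Because safe melting is irreversible, persistent actuator disturbances rule out a minimum dwell-time for the Stefan system. Safe regulation remains possible, and a series test characterizes the update budgets that allow it. The exponent in the test depends on the order of the actuator, on the roughness of the disturbance, and on whether the sensor can trigger events.

The results concern the one-dimensional model without heat loss, with exact measurements. The controller is tuned to the initial data, and we have proved convergence that is uniform in the disturbance, not Lyapunov stability. The input is shown to be bounded only in the setting of Corollary \ref{c:unknown}. The corresponding laws under heat loss, measurement noise and prescribed input limits are left for future work.

\begin{thebibliography}{99}
\small
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Automat. Control}, vol. 62, 2017.
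\bibitem{kdk} S. Koga, M. Diagne, and M. Krstic, ``Control and state estimation of the one-phase Stefan problem via backstepping design,'' \emph{IEEE Trans. Automat. Control}, vol. 64, 2019.
\bibitem{kk23} S. Koga and M. Krstic, ``Safe PDE backstepping QP control with high relative degree CBFs: Stefan model with actuator dynamics,'' \emph{IEEE Trans. Automat. Control}, vol. 68, 2023; arXiv:2111.01187.
\bibitem{kk25} S. Koga and M. Krstic, ``Safe stabilization of the Stefan problem with a high-order moving boundary dynamics by PDE backstepping,'' arXiv:2510.06571, 2025.
\bibitem{kk26} S. Koga and M. Krstic, ``Safe trajectory tracking of the Stefan problem with second-order moving boundary dynamics,'' arXiv:2605.25084, 2026.
\bibitem{kkk} S. Koga, I. Karafyllis, and M. Krstic, ``Towards implementation of PDE control for Stefan system: Input-to-state stability and sampled-data design,'' \emph{Automatica}, vol. 127, 2021.
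\bibitem{rd} B. Rathnayake and M. Diagne, ``Observer-based event-triggered boundary control of the one-phase Stefan problem,'' arXiv:2210.00412, 2022.
\bibitem{source} S. Koga, C. Demir, and M. Krstic, ``Event-triggered safe stabilizing boundary control for the Stefan PDE system with actuator dynamics,'' in \emph{American Control Conference}, 2023; arXiv:2210.01454.
\bibitem{bh} D. P. Borgers and W. P. M. H. Heemels, ``Event-separation properties of event-triggered control systems,'' \emph{IEEE Trans. Automat. Control}, vol. 59, 2014.
\bibitem{taylor} A. J. Taylor, P. Ong, J. Cort\'es, and A. D. Ames, ``Safety-critical event triggered control via input-to-state safe barrier functions,'' \emph{IEEE Control Syst. Lett.}, vol. 5, 2021.
\bibitem{bahati} G. Bahati, P. Ong, and A. D. Ames, ``Sample-and-hold safety with control barrier functions,'' arXiv:2304.08685, 2023.
\bibitem{sb} J. Schaa and T. Berger, ``Event-triggered funnel control for output reference tracking of unknown nonlinear systems,'' arXiv:2610.22153, 2026.
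\bibitem{ab} K. J. \AA str\"om and B. M. Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{IEEE Conference on Decision and Control}, 2002.
\bibitem{ah} D. J. Antunes and J. P. Hespanha, ``Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate,'' arXiv:2310.17033, 2023.
\bibitem{bs} M. Sh. Birman and M. Z. Solomyak, ``Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$,'' \emph{Mat. Sb.}, vol. 73(115), 1967.
\bibitem{duvaut} G. Duvaut, ``R\'esolution d'un probl\`eme de Stefan (fusion d'un bloc de glace \`a z\'ero degr\'e),'' \emph{C. R. Acad. Sci. Paris}, vol. 276, 1973.
\bibitem{sherman} B. Sherman, ``A general one-phase Stefan problem,'' \emph{Quart. Appl. Math.}, vol. 28, 1970.
\bibitem{fp} A. Fasano and M. Primicerio, ``General free-boundary problems for the heat equation, I,'' \emph{J. Math. Anal. Appl.}, vol. 57, 1977.
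\end{thebibliography}

\end{document}
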